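\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathrm{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\FF}{\mathcal{F}}
\newcommand{\VV}{\mathcal{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bV}{\mathbf{V}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bGamma}{\boldsymbol{\Gamma}}
\newcommand{\bLambda}{\boldsymbol{\Lambda}}
\newcommand{\bOmega}{\boldsymbol{\Omega}}
\newcommand{\bnu}{\boldsymbol{\nu}}
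\newcommand{\epf}{\hfill$\blacksquare$\medskip}

\title{What Noisy High-Frequency Data Reveal about Heavy Tails: Sharp Moment and Tail-Index Thresholds for Large Panels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust estimators of large volatility matrices are designed to withstand heavy-tailed returns. They leave open which features of the efficient return distribution can be learned through microstructure noise. In this paper, we study this question for prices driven by independent shocks, with exogenous volatility and conditionally Gaussian noise, such as Student $t$ noise. We bound the Hellinger distance between the laws of the entire sample under two shock distributions. We then derive sharp thresholds in two constant-volatility designs with $n$ ticks and $p=n^c$ assets. Let $d=2(1+c)$ for a shock law shared by independent assets, and $d=2/(1-c)$ for the law of a pervasive factor with $c<1$. A difference in the $m$-th moment is detectable if $m<d+1$, and the tail index can be estimated if it is below $2d$. Conversely, no test separates two laws with infinite support whose tail indices exceed $2d$ and whose moments agree up to order $d+1$. In particular, each such law is indistinguishable from a sub-Gaussian one. For independent assets and Gaussian noise, we also find the exact information about each moment, which gives the limiting power of the best test at the critical dimension.
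\end{abstract}

\section{Introduction}\label{sec1}

High-frequency prices are the main input for measuring the risk of large portfolios. Because they contain microstructure noise, integrated volatility is estimated by methods that smooth over many ticks. Examples are multi-scale realized volatility (Zhang, 2006), realized kernels (Barndorff-Nielsen et al., 2008), pre-averaging (Jacod et al., 2009), and the local method of moments (Bibinger et al., 2014). For many assets, such estimators are regularized through sparsity or a factor structure (Wang and Zou, 2010; Fan et al., 2013). The analysis of this step usually relies on light tails, whereas observed returns are heavy-tailed (Cont, 2001). Fan and Kim (2018) reduced the requirement to four moments. Shin, Kim and Fan (2021) allowed each asset its own moment order above two, and proposed an estimator of that order.

Shin, Kim and Fan (2021) close by asking what causes the heavy tails. One candidate is the noise. It dominates tick returns, and their tail index estimator measures it. Other candidates are tick-by-tick fluctuations of volatility, as in their simulation design, frequent small jumps, and a random trading clock (Clark, 1973). These act on the distribution of the \emph{efficient} return over one tick, which is hidden by the noise. To attribute heavy tails to any of them, we must know what the data say about that distribution, and how much a large cross-section helps.

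The information theory for noisy prices has been developed for Brownian shocks (Gloter and Jacod, 2001; Rei\ss, 2011; Bibinger et al., 2014). Tick-level models converge weakly to semimartingales (A\"it-Sahalia and Jacod, 2020), but weak convergence does not control a test that uses all the ticks. Figueroa-L\'opez and Lee (2017) construct noise-robust estimators of a kurtosis parameter in a subordinated Brownian model. The closest results concern data without noise. Duval and Hoffmann (2011) study a compound Poisson process across sampling scales. Carpentier et al.\ (2021) show that the total variation distance between the small jumps of a L\'evy process and a Brownian motion is governed by third moments, fourth moments, and extremes. These arguments use the independence of the observed increments, which noise destroys.

In this paper, we compare the laws of the whole noisy sample under two shock distributions, neither of which has to be Gaussian or have a density. We assume that the shocks are independent, that volatility is exogenous, and that the noise is Gaussian given latent means and scales. Suppose that $N$ shocks share a law and that the noise blurs about $K$ consecutive ticks. For nondegenerate laws with $a$ finite moments that first differ at order $m<a$, the squared Hellinger distance is at most of order
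\[
N K^{1-m}+N K^{-a/2}.
\]
In the constant-volatility designs of Table \ref{tab1}, both exponents are sharp. Writing $N\asymp K^d$, the data detect moments of order below $d+1$ and a tail index below $2d$. Above the tail threshold, the shock law enters only through its moments of order at most $d+1$. Below it, changes on a bounded set are still seen only through these moments. For Gaussian noise, we show that the information about the $m$-th moment is asymptotically $N/\{m\,m!\,(2K)^{m-1}\}$, where $K$ is the ratio of the noise standard deviation to that of one efficient return.

\begin{table}[ht]
\centering
\caption{Thresholds for $n$ ticks and $p=\lfloor n^c\rfloor$ assets under Assumption \ref{as2}.}\label{tab1}
\medskip
\begin{tabular}{lccc}
\hline
Shock law of & $d$ & Detectable moments & Estimable tail index\\ \hline
one asset & $2$ & $m<3$ & below $4$\\
$p$ independent assets & $2(1+c)$ & $m<3+2c$ & below $4(1+c)$\\
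a pervasive factor, $c<1$ & $2/(1-c)$ & $m<1+2/(1-c)$ & below $4/(1-c)$\\ \hline
\end{tabular}
\end{table}

Our proofs borrow three devices. The first is Lindeberg replacement (see Chatterjee, 2006) toward a moment-matched law with a Gaussian component, as in random matrix theory (Tao and Vu, 2011; Erd\H{o}s et al., 2012). The second is the Hermite expansion of Gaussian mixtures (Cai and Low, 2011; Wu and Yang, 2020). The third is the bracketing by block experiments of Gloter and Jacod (2001). The main difficulty is that a shock moves every later price, so a single replacement is not a small perturbation of the noise. We therefore replace the shocks backward in time, which lets those already replaced absorb the change.

Section \ref{sec2} describes the model, and Section \ref{sec3} constructs a sub-Gaussian surrogate for a heavy-tailed shock. Section \ref{sec4} gives the upper bound, the thresholds, and the exact information. Section \ref{sec5} applies them to factor models and tail index estimation. Section \ref{sec6} concludes, and the Appendix contains the proofs.

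\section{The model setup}\label{sec2}

We begin with notation. For probability laws $P$ and $P'$, let $\TV(P,P')$ be the total variation distance and let $H^2(P,P')=1-\int\sqrt{\dd P\,\dd P'}$. Then $H$ is a metric that decreases under Markov kernels, and $H^2\le\TV\le\sqrt2H$. Also, $H^2$ is jointly convex and is subadditive over products. We write $G$ for a standard normal variable independent of everything else, $\Phi$ for its distribution function, and $\preceq$ for the positive semi-definite order. The positive constants $C$ and $c_0$ do not depend on $n$ or $p$ and may change from line to line.

The efficient log-prices of $p$ assets are driven by $q$ series of shocks:
\begin{equation}\label{eq21}
\mathbf X(k/n)=\bJ_k+n^{-1/2}\bB\bS_k,\qquad S_{lk}=\sum_{j=1}^k\sigma_{lj}\xi_{lj},\qquad k\le n,\quad l\le q .
\end{equation}
Here $\bS_k=(S_{1k},\ldots,S_{qk})^\top$, $\bB$ is a $p\times q$ loading matrix, and $\bJ_k$ collects the initial price, drift, and exogenous jumps. The shock $\xi_{lk}$ has law $\nu_{lk}$ with mean zero and variance one. The observed log-prices are
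\begin{equation}\label{eq22}
Y_{ik}=X_i(k/n)+\epsilon_{ik},\qquad \epsilon_{ik}=\mu_{ik}+\lambda_{ik}^{-1/2}Z_{ik},
\end{equation}
where the $Z_{ik}$ are standard normal. The value $\lambda_{ik}=0$ means that asset $i$ is not observed at tick $k$. The quantities $\bJ,\bB,\sigma,\mu,\lambda$ are measurable with respect to a $\sigma$-field $\FF_0$. The variables $\xi_{lk}$ and $Z_{ik}$ are mutually independent and independent of $\FF_0$.

With normal shocks, \eqref{eq21} is a sampled It\^o process plus $\bJ$. For any shock law, the integrated volatility matrix of the second term is
\[
\bGamma=\bB\,\mathrm{diag}\Big(n^{-1}\sum_{k}\sigma_{lk}^2\Big)\bB^\top .
\]
The choice $\xi=\sqrt V G$ describes a volatility multiplier or an unobserved duration $V$, and a L\'evy increment describes small jumps. Model \eqref{eq22} allows non-synchronous observation and Student $t$ noise. Through $\mu$, it also allows an additional noise term with arbitrary tails and arbitrary serial and cross-sectional dependence.

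We write $P_{\bnu}$ for the conditional law of the data given $\FF_0$ when the shock laws are $\bnu=(\nu_{lk})$, and $\PP_{\bnu}$ for the unconditional law. The tail index of a law $\nu$ is
\[
a(\nu)=\lim_{x\to\infty}\frac{-\log\nu(\{|\xi|>x\})}{\log x}\in[2,\infty],
\]
whenever the limit exists. It plays the role of $2\alpha$ in Shin, Kim and Fan (2021).

\section{Sub-Gaussian surrogate shocks}\label{sec3}

In this section, we associate with each heavy-tailed shock a light-tailed one that has a Gaussian component.

\paragraph{Definition 1.} For $2<a\le M$, let $\VV(a,M)$ be the set of laws with mean zero and variance one such that $\E|\xi|^a\le M$ and
\begin{equation}\label{eq31}
\E f(\xi)^2\ge\|f\|^2/M\quad\text{for every polynomial $f$ of degree less than } a/2,
\end{equation}
where $\|f\|$ is the Euclidean norm of the coefficients. We write $s=\lceil a\rceil-1$ for the largest integer below $a$.

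\medskip
Condition \eqref{eq31} only excludes laws concentrated near a few points. Every standardized law with infinite support and a finite $a$-th moment belongs to $\VV(a,M)$ for some $M$.

\begin{proposition}\label{prop1}
There are constants $w\in(0,1/2]$ and $C$, depending only on $M$, with the following property. If $\xi\sim\nu\in\VV(a,M)$, there is a random variable $\zeta$ with $|\zeta|\le C$ and
\begin{equation}\label{eq32}
\E\zeta^j=\E(\xi+\ii\sqrt wG)^j\quad\text{for } j\le s,
\end{equation}
where $\ii^2=-1$. The variable $\xi^*=\zeta+\sqrt wG$ has the same first $s$ moments as $\xi$.
\end{proposition}

We call the law $\nu^*$ of $\xi^*$ the surrogate of $\nu$. It is sub-Gaussian and does not depend on $n$.

The following heuristic explains the thresholds. A unit change in one shock can be offset by the Gaussian parts of the next $K$ shocks, with the noise covering the transition. For a single asset with noise of fixed size, the two squared costs are $1/K$ and $K/n$, and they balance at $K=\sqrt n$. Each shock is thus seen through Gaussian noise of variance about $K$, and it stands out only if it exceeds about $\sqrt K$. A difference in the $m$-th moment has size $K^{-m/2}$ per shock and $K^{1-m/2}$ per block of $K$ ticks. The squares add over blocks.

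\section{Theoretical properties of the noisy experiment}\label{sec4}

We first state the conditions for the upper bound. Let $\bLambda_k=\mathrm{diag}(\lambda_{1k},\ldots,\lambda_{pk})$.

\begin{assumption}\label{as1}
There are a constant $M$ and integers $1\le K_l\le n$ such that the following hold for every $l\le q$ and every set $I$ of $K_l$ consecutive ticks.
\begin{enumerate}
\item[(a)] $\max_k\sigma_{lk}^2\le M$ and $\sum_{k\in I}\sigma_{lk}^2\ge K_l/M$.
\item[(b)] $\sum_{k\in I}A_{lk}\le M/K_l$, where $\bA_k=\mathrm{diag}(A_{1k},\ldots,A_{qk})$ are $\FF_0$-measurable matrices with $n^{-1}\bB^\top\bLambda_k\bB\preceq\bA_k$.
\item[(c)] All laws considered for the $l$-th series belong to $\VV(a_l,M)$, where $2<a_l\le M$.
\end{enumerate}
\end{assumption}

\begin{remark}
Assumption \ref{as1}(a) requires no smoothness of volatility. Assumption \ref{as1}(b) says that the noise blurs the $l$-th series over $K_l$ ticks. For noise of fixed size, $K_l$ is of order $\sqrt n$ for an idiosyncratic series and $\sqrt{n/p}$ for a pervasive factor. The shock laws may differ across series and over time.
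\end{remark}

\begin{thm}\label{thm1}
(Upper bound) Under the models \eqref{eq21} and \eqref{eq22}, on the event that Assumption \ref{as1} holds, we have
\begin{equation}\label{eq41}
H^2(P_{\bnu},P_{\bnu^*})\le Cn\sum_{l}K_l^{-a_l/2}.
\end{equation}
Furthermore, for two arrays $\bnu$ and $\bnu'$, let $\Delta_{lj}=\max_k|\int x^j\,\dd(\nu_{lk}-\nu_{lk}')|$. Then
\begin{equation}\label{eq42}
H^2(P_{\bnu},P_{\bnu'})\le Cn\sum_l\Big\{\sum_{3\le j<a_l}\Delta_{lj}^2K_l^{1-j}+K_l^{-a_l/2}\Big\}.
\end{equation}
The constant $C$ depends only on $M$. If only some series have their laws changed, the sums run over those series.
\end{thm}

Theorem \ref{thm1} concerns the entire sample, and it holds even when volatility, jumps, and noise scales are revealed. It therefore restricts every statistical procedure. To see whether it is sharp, we consider two designs with a single unknown law $\nu$.

\begin{assumption}\label{as2}
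Let $p=\lfloor n^c\rfloor$, $\bJ=0$, $\mu=0$, and $\sigma=1$. The $\lambda_{ik}$ are i.i.d.\ with a fixed law such that $\E\lambda^{-1}<\infty$ and $\E e^{t\lambda}<\infty$ for some $t>0$. One of the following holds.
\begin{enumerate}
\item[(I)] $c\ge0$, $\bB=\bI_p$, and all shocks have law $\nu$. Put $N=np$, $\omega=\sqrt n$, and $d=2(1+c)$.
\item[(II)] $0\le c<1$ and $X_i(k/n)=n^{-1/2}(S_{0k}+S_{ik})$. The shocks of $S_0$ have law $\nu$, and the others are normal. Put $N=n$, $\omega=\sqrt{n/p}$, and $d=2/(1-c)$.
\end{enumerate}
\end{assumption}

Assumption \ref{as2} covers Gaussian noise and Student $t$ noise with more than two degrees of freedom. In both designs we put $K=\lfloor\omega\rfloor$, so that $N\asymp K^d$.

\begin{thm}\label{thm2}
(Thresholds) Under Assumption \ref{as2}, let $\nu$ and $\nu'$ be fixed laws with mean zero, variance one, and infinite support. Write $\delta_j=\int x^j\,\dd(\nu-\nu')$ when the integral converges absolutely.
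\begin{enumerate}
\item[(a)] If $\int|x|^a\,\dd|\nu-\nu'|<\infty$ for some $a>2d$, and $\delta_j=0$ for all $j\le d+1$, then $\TV(\PP_\nu,\PP_{\nu'})\to0$.
\item[(b)] If $\delta_m$ exists and is nonzero for some $m<d+1$, then $\TV(\PP_\nu,\PP_{\nu'})\to1$.
\item[(c)] If the tail indices exist and $a(\nu)\wedge2d\ne a(\nu')\wedge2d$, then $\TV(\PP_\nu,\PP_{\nu'})\to1$.
\end{enumerate}
\end{thm}

Suppose that $d$ is not an integer. Among laws with infinite support and tail index above $2d$, Theorem \ref{thm2} is then a complete classification. Two such laws are indistinguishable if their moments of order below $d+1$ agree, and they can be separated with vanishing error otherwise. For any $d$, the choice $\nu'=\nu^*$ shows that sub-Gaussianity of the shocks cannot be refuted when $a(\nu)>2d$. By part (c), it can be refuted when $a(\nu)<2d$.

\begin{remark}
Part (a) restricts only the difference $\nu-\nu'$, so it also applies when the tails are visible. For example, let $\nu$ be a normal variance mixture with any tail index. Replace its restriction to $[-R,R]$ by a finitely supported measure with the same moments up to order $d+1$. The new law is not a variance mixture, and it is purely discrete on $[-R,R]$. Yet no test separates it from $\nu$. Hence the data cannot establish that heavy tails arise from tick-level volatility multipliers. Nor can they estimate the shock law consistently in either design, for any $c$.
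\end{remark}

Theorem \ref{thm2} leaves out the critical order $m=d+1$. The next theorem covers it for Gaussian noise. It also covers local alternatives at lower orders.

\begin{thm}\label{thm3}
(Exact information) Let $\bB=\bI_p$, $\bJ=0$, and $\sigma=1$, and let the noise be i.i.d.\ $N(0,\eta^2)$. Put $N=np$ and $\omega=\eta\sqrt n$. Fix $a$, $M$, and an integer $3\le m<a$. Let all shocks have law $\nu$, or all have law $\nu'$, where $\nu,\nu'\in\VV(a,M)$. The quantities $p,\eta,\nu,\nu'$ may depend on $n$. Suppose that $\omega\to\infty$, $\omega=o(n)$, $N\omega^{-a/2}\to0$, $\delta_j=0$ for $j<m$, $\delta_j=O(|\delta_m|)$ for $m<j<a$, and
\begin{equation}\label{eq43}
\frac{N\,\delta_m^2}{m\,m!\,(2\omega)^{m-1}}\longrightarrow\mathcal I\in(0,\infty).
\end{equation}
Then $\TV(\PP_\nu,\PP_{\nu'})\to2\Phi(\sqrt{\mathcal I}/2)-1$. The power of the most powerful test of level $\beta\in(0,1)$ tends to $\Phi\{\sqrt{\mathcal I}-\Phi^{-1}(1-\beta)\}$.
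\end{thm}

\begin{remark}
Setting $m=2$ in \eqref{eq43} gives $N/(8\omega)$, the information for the variance found by Gloter and Jacod (2001). Theorem \ref{thm3} extends that formula to all higher moments. Let $\nu'$ be normal and $\eta$ fixed. For one asset with skewness $\kappa_3\neq0$ and $a>4$, we get $\mathcal I=\kappa_3^2/(72\eta^2)$, which does not grow with $n$. For unskewed shocks with excess kurtosis $\kappa_4\neq0$ and $a>6$, the critical dimension is $p\sim b\sqrt n$, and $\mathcal I=b\kappa_4^2/(768\eta^3)$.
\end{remark}

\section{Application to large volatility matrix estimation}\label{sec5}

\subsection{Factor models}

Let $\bB=(\bB_0,\bI_p)$, where $\bB_0$ has $r$ columns. Then $\bGamma$ is low-rank plus diagonal. The first $r$ series are the factors.

\begin{proposition}\label{prop2}
Suppose that $1\le r\le M$, the entries of $\bB_0$ are bounded by $M$, $M^{-1}\le\sigma_{lk}^2\le M$, and Assumption \ref{as1}(c) holds. Let $1\le\lambda\le n/p$. On the event $\{\max_{i,k}\lambda_{ik}\le\lambda\}$, we have
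\begin{equation}\label{eq51}
H^2(P_{\bnu},P_{\bnu^*})\le Cn\Big\{\sum_{l\le r}(\lambda p/n)^{a_l/4}+\sum_{l>r}(\lambda/n)^{a_l/4}\Big\}.
\end{equation}
Suppose in addition that all $a_l=6$ and all third moments vanish. Let $\Pr_G$ refer to the model with normal shocks. Then, for every estimator $\widehat{\bGamma}$, every norm, and every $x$,
\begin{equation}\label{eq52}
\big|\Pr\nolimits_{\bnu}(\|\widehat{\bGamma}-\bGamma\|>x)-\Pr\nolimits_G(\|\widehat{\bGamma}-\bGamma\|>x)\big|\le\Pr\big(\max_{i,k}\lambda_{ik}>\lambda\big)+C(\lambda p)^{3/4}n^{-1/4}.
\end{equation}
\end{proposition}

For Student $t$ noise, we can take $\lambda=C\log(np)$. Thus, in the setting of \eqref{eq52} with $p=n^c$ and $c<1/3$, every probability bound for the Brownian model carries over up to $o(1)$. This includes guarantees for the POET estimator of Fan et al.\ (2013), coverage of confidence sets, and lower bounds. Knowing the shock law brings no gain. For $c>1/3$, the two models separate in design (II) as soon as the factor has nonzero excess kurtosis, by Theorem \ref{thm2}(b).

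\begin{remark}
If we change only the idiosyncratic law of one asset, the bound \eqref{eq51} becomes $Cn(\lambda/n)^{a_l/4}$. So an asset-specific tail index above four cannot be learned, however many other assets are observed. The higher thresholds in Table \ref{tab1} come from pooling shocks that share a law, or from averaging the noise on a common factor.
\end{remark}

\subsection{Tail index estimation}

We now estimate the tail index of the efficient shocks. In design (I), we use the $p$ series $\widetilde Y_k=\sqrt nY_{ik}$. In design (II), we use the single series $\widetilde Y_k=\sqrt n\,p^{-1}\sum_iY_{ik}$. Cut each series into blocks of $3K$ ticks. For block $b$, let $D_b$ be the median of the last $K$ values minus the median of the first $K$ values. Local medians were used for robust pre-averaging by Mykland and Zhang (2016). Define
\[
\widehat a=\frac{\log N}{\log\big(\sqrt K\vee\max_b|D_b|\big)} .
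\]

\begin{thm}\label{thm4}
Under Assumption \ref{as2}, if $a(\nu)$ exists, then $\widehat a\to a(\nu)\wedge2d$ in probability.
\end{thm}

The estimator does not use the noise law, whose tails may be heavier than those of the shocks. By Theorem \ref{thm2}(a), no estimator can remove the cap at $2d$.

\section{Conclusion}\label{sec6}

In this paper, we determine which moments and tail indices of efficient returns can be detected in a large panel of noisy prices. The upper bound holds for independent shocks, exogenous volatility, and conditionally Gaussian noise. It is attained in two benchmark designs, where a single index $d$ sets both thresholds. Heavy tails of index above $2d$ cannot be attributed to the efficient price, because sub-Gaussian shocks generate asymptotically the same data. Heavy tails of index below $2d$ can be measured, even under heavier-tailed noise.

Several questions remain. We do not treat the boundary $a(\nu)=2d$, feedback from the shocks into volatility, time-varying loadings, or noise without a Gaussian component. The exact constant in Theorem \ref{thm3} is proved only for Gaussian noise, and Theorem \ref{thm4} gives no convergence rate. Finally, the thresholds describe the regime in which $K$ is large, that is, in which the noise dominates a single efficient return.

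\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item A\"it-Sahalia, Y. and Jacod, J. (2020). From tick data to semimartingales. \emph{Ann. Appl. Probab.} 30, 2740--2768.
\item Barndorff-Nielsen, O. E., Hansen, P. R., Lunde, A. and Shephard, N. (2008). Designing realized kernels to measure the ex post variation of equity prices in the presence of noise. \emph{Econometrica} 76, 1481--1536.
\item Bibinger, M., Hautsch, N., Malec, P. and Rei\ss, M. (2014). Estimating the quadratic covariation matrix from noisy observations: local method of moments and efficiency. \emph{Ann. Statist.} 42, 1312--1346.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.
\item Carpentier, A., Duval, C. and Mariucci, E. (2021). Total variation distance for discretely observed L\'evy processes: a Gaussian approximation of the small jumps. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 57, 901--939.
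\item Chatterjee, S. (2006). A generalization of the Lindeberg principle. \emph{Ann. Probab.} 34, 2061--2076.
\item Clark, P. K. (1973). A subordinated stochastic process model with finite variance for speculative prices. \emph{Econometrica} 41, 135--155.
\item Cont, R. (2001). Empirical properties of asset returns: stylized facts and statistical issues. \emph{Quant. Finance} 1, 223--236.
\item Duval, C. and Hoffmann, M. (2011). Statistical inference across time scales. \emph{Electron. J. Stat.} 5, 2004--2030.
\item Erd\H{o}s, L., Yau, H.-T. and Yin, J. (2012). Bulk universality for generalized Wigner matrices. \emph{Probab. Theory Related Fields} 154, 341--407.
\item Fan, J. and Kim, D. (2018). Robust high-dimensional volatility matrix estimation for high-frequency factor model. \emph{J. Amer. Statist. Assoc.} 113, 1268--1283.
\item Fan, J., Liao, Y. and Mincheva, M. (2013). Large covariance estimation by thresholding principal orthogonal complements. \emph{J. R. Stat. Soc. B} 75, 603--680.
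\item Figueroa-L\'opez, J. E. and Lee, K. (2017). Estimation of a noisy subordinated Brownian motion via two-scales power variations. arXiv:1702.01164.
\item Gloter, A. and Jacod, J. (2001). Diffusions with measurement errors. I. Local asymptotic normality. \emph{ESAIM Probab. Stat.} 5, 225--242.
\item Jacod, J., Li, Y., Mykland, P. A., Podolskij, M. and Vetter, M. (2009). Microstructure noise in the continuous case: the pre-averaging approach. \emph{Stochastic Process. Appl.} 119, 2249--2276.
\item Mykland, P. A. and Zhang, L. (2016). Between data cleaning and inference: pre-averaging and robust estimators of the efficient price. \emph{J. Econometrics} 194, 242--262.
\item Oosterhoff, J. and van Zwet, W. R. (1979). A note on contiguity and Hellinger distance. In \emph{Contributions to Statistics}, 157--166. Reidel.
\item Rei\ss, M. (2011). Asymptotic equivalence for inference on the volatility from noisy observations. \emph{Ann. Statist.} 39, 772--802.
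\item Shin, M., Kim, D. and Fan, J. (2021). Adaptive robust large volatility matrix estimation based on high-frequency financial data. arXiv:2102.12752.
\item Tao, T. and Vu, V. (2011). Random matrices: universality of local eigenvalue statistics. \emph{Acta Math.} 206, 127--204.
\item Wang, Y. and Zou, J. (2010). Vast volatility matrix estimation for high-frequency financial data. \emph{Ann. Statist.} 38, 943--978.
\item Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 1981--2007.
\item Zhang, L. (2006). Efficient estimation of stochastic volatility using noisy observations: a multi-scale approach. \emph{Bernoulli} 12, 1019--1043.
\end{list}}

\appendix
\section{Appendix}

\subsection{Proof of Proposition \ref{prop1}}

For polynomials of degree at most $s$, let $\mathcal L(f)=\E f(\xi+\ii\sqrt wG)$. This is real, and $|\mathcal L(x^j)-\E\xi^j|\le Cw$. Let $u=\lfloor s/2\rfloor<a/2$. If $s=2u$, extend $\mathcal L$ by setting $\mathcal L(x^{2u+1})=0$. By \eqref{eq31}, for $w$ small in terms of $M$ and $\deg f\le u$,
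\[
\mathcal L(f^2)\ge\|f\|^2/(2M)\quad\text{and}\quad|\mathcal L(xf^2)|\le C\|f\|^2 .
\]
Thus $\langle f,g\rangle=\mathcal L(fg)$ is an inner product on the polynomials of degree at most $u$. The self-adjoint operator $T$ defined by $\langle Tf,g\rangle=\mathcal L(xfg)$ has norm at most $2MC$.

Since $Tx^j=x^{j+1}$ for $j<u$, we have $\langle T^j1,1\rangle=\mathcal L(x^j)$ for $j\le2u+1$. Let the law of $\zeta$ be the spectral measure of $T$ at the unit vector $1$. Then $\zeta$ is bounded and satisfies \eqref{eq32}. Finally, $\E(x+\ii\sqrt wG+\sqrt wG')^j=x^j$ for independent standard normal $G$ and $G'$. Hence $\xi^*$ has the stated moments.\epf

\subsection{Proof of Theorem \ref{thm1}}

\begin{lemma}\label{lem1}
Let $\bN\sim N(0,\bV)$ with $\bV$ nonsingular, let $v$ be a vector, and put $\theta=v^\top\bV^{-1}v$. Let $U$ and $U'$ be independent of $\bN$, with $\E U'=0$ and $\E e^{\theta U^2/2}+\E e^{\theta U'^2/2}<\infty$. Then
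\begin{equation}\label{eqA1}
H^2(\bN+Uv,\bN+U'v)\le\frac12e^{\theta\E U'^2/2}\sum_{j\ge1}\frac{\theta^j}{j!}(\E U^j-\E U'^j)^2 .
\end{equation}
Moreover, if $\bN=\bC\bZ$ for a standard normal vector $\bZ$, and $\bC z=v$, then $\theta\le|z|^2$.
\end{lemma}

\noindent\textbf{Proof of Lemma \ref{lem1}.}
We may assume $\theta>0$. Let $W=\theta^{-1/2}v^\top\bV^{-1}\bN$, and let $\mathrm{He}_j$ be the Hermite polynomials, so that $\E\,\mathrm{He}_i(W)\mathrm{He}_j(W)=j!\,\mathbf 1(i=j)$. The density of $\bN+Uv$ relative to the law of $\bN$ is
\begin{equation}\label{eqA2}
F_U=\E_U\,e^{\sqrt\theta UW-\theta U^2/2}=\sum_{j\ge0}\frac{\theta^{j/2}\,\E U^j}{j!}\,\mathrm{He}_j(W),
\end{equation}
with convergence in $L^2$. By Jensen's inequality,
\begin{equation}\label{eqA3}
F_{U'}\ge e^{-\theta\E U'^2/2}.
\end{equation}
Now use $(\sqrt{F_U}-\sqrt{F_{U'}})^2\le(F_U-F_{U'})^2/F_{U'}$ and orthogonality. The last claim holds because $\bC^\top(\bC\bC^\top)^{-1}\bC$ is an orthogonal projection.\epf

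\noindent\textbf{Proof of Theorem \ref{thm1}.}
Condition on $\FF_0$. The data are a function of the vectors $n^{-1/2}\bLambda_k^{1/2}\bB\bS_k+\bZ_k$. By Assumption \ref{as1}(b), $n^{-1/2}\bLambda_k^{1/2}\bB=\bC_k\bA_k^{1/2}$ for a matrix $\bC_k$ of spectral norm at most one. Given $\bA_k^{1/2}\bS_k$ plus standard normal noise, multiply by $\bC_k$ and add independent $N(0,\bI-\bC_k\bC_k^\top)$ noise. This reproduces the law of the vectors above. So it suffices to bound the distance for the observations $\bA_k^{1/2}\bS_k+\bZ_k$.

These observations form $q$ independent series. By subadditivity, we may treat one series and drop the index $l$:
\[
O_k=\sqrt{A_k}\,S_k+Z_k,\qquad k\le n .
\]
We may assume that $K$ exceeds a constant depending on $M$, since otherwise the bounds are trivial. Write $\xi_k^*=\zeta_k+\sqrt wG_k$.

\emph{Step 1: backward replacement.} Let $\bar\xi_k=\xi_k\mathbf 1(|\xi_k|\le\sqrt K)$. Replacing every $\xi_k$ by $\bar\xi_k$ costs at most $nMK^{-a/2}$ in total variation, and hence in $H^2$. Let $P^{(k)}$ be the law of the data under the shocks $\bar\xi_1,\ldots,\bar\xi_k,\xi^*_{k+1},\ldots,\xi_n^*$.

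To compare $P^{(k)}$ with $P^{(k-1)}$, condition on $\bar\xi_j$ for $j<k$ and on $\zeta_j$ for $j>k$. Up to a fixed translation, the data are $\bN+Uv$. Here $U$ is the $k$-th shock, $v_j=\sigma_k\sqrt{A_j}\,\mathbf 1(j\ge k)$, and $\bN$ is generated by the $Z_j$ and by $G_{k+1},\ldots,G_n$.

Suppose that $k+K\le n$, and let $\Sigma=\sum_{j=k+1}^{k+K}\sigma_j^2$. For $k<j\le k+K$, raise $G_j$ by $\sigma_k\sigma_j/(\sqrt w\,\Sigma)$. This moves the path monotonically from $0$ to $\sigma_k$. The remaining shift of the path is at most $|\sigma_k|$ and is confined to the ticks $k,\ldots,k+K-1$. We produce it by moving the $Z_j$. The last part of Lemma \ref{lem1} and Assumption \ref{as1} give
\begin{equation}\label{eqA4}
\theta\le\frac{\sigma_k^2}{w\Sigma}+\sigma_k^2\sum_{j=k}^{k+K-1}A_j\le\frac CK .
\end{equation}
If $k+K>n$, at most $K$ observations are affected, and moving the $Z_j$ alone gives the same bound.

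For $j\le s$, Proposition \ref{prop1} gives
\[
|\E\bar\xi_k^j-\E\xi_k^{*j}|\le\E\{|\xi_k|^j;|\xi_k|>\sqrt K\}\le MK^{(j-a)/2}.
\]
For $j>s$, we have $j\ge a$, so $|\E\bar\xi_k^j|\le MK^{(j-a)/2}$. Also, $|\E\xi_k^{*j}|\le C^j\sqrt{j!}$. By \eqref{eqA1} and convexity,
\[
H^2(P^{(k)},P^{(k-1)})\le CK^{-a}\sum_{j\ge1}\frac{C^j}{j!}+C\sum_{j>s}\Big(\frac CK\Big)^j\le CK^{-a}.
\]
The triangle inequality gives $H(P^{(n)},P^{(0)})\le CnK^{-a/2}$. With $x=nK^{-a/2}$, the total squared distance is at most $\min\{1,C(x+x^2)\}\le Cx$. This proves \eqref{eq41}.

\emph{Step 2: independent blocks.} It remains to compare the shocks $\zeta_k+\sqrt wG_k$ and $\zeta_k'+\sqrt wG_k$. Partition the ticks into blocks with lengths in $[K,2K)$, and reveal $S$ at the end of each block. This can only increase the distance. The enlarged data are equivalent to independent blocks. Each consists of the increment of $S$ over the block and the variables $\sqrt{A_j}(S_j-S_{j_0})+Z_j$, where $j_0$ is the end of the previous block.

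Within a block, replace $\zeta_k$ by $\zeta_k'$, conditionally on the other bounded parts. The Gaussian part of the block is nondegenerate. Raise every $G_j$ in the block as in Step 1, with $\Sigma$ now summed over the block. This reproduces the shift of the block increment exactly, and leaves a shift of the path of size at most $|\sigma_k|$. So again $\theta\le C/K$.

By \eqref{eq32}, $|\E\zeta_k^j-\E\zeta_k'^j|\le C\sum_{3\le i\le j}\Delta_i$ for $j\le s$. For $j>s$, the difference is at most $C^j$. By Lemma \ref{lem1}, one replacement has squared distance at most
\[
\varepsilon^2=C\Big(\sum_{j=3}^s\Delta_j^2K^{-j}+K^{-s-1}\Big).
\]
By the triangle inequality, one block has squared distance at most $4K^2\varepsilon^2$. There are at most $n/K$ independent blocks, so the total is at most $4nK\varepsilon^2$. Since $s\ge a-1>a/2$, combining this with Step 1 for $\bnu$ and $\bnu'$ proves \eqref{eq42}.\epf

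\subsection{Proof of Theorem \ref{thm2}}

Consider (a). Choose $R$ so that $(-R,R)$ contains more than $a$ support points of each law. Let $\nu_0$ be the restriction of $\nu\wedge\nu'$ to $\{|x|>R\}$, and let $\pi<1$ be its mass. Write
\[
\nu=\nu_0+(1-\pi)\nu_1\quad\text{and}\quad\nu'=\nu_0+(1-\pi)\nu_1' .
\]
Outside $[-R,R]$, both $(1-\pi)\nu_1$ and $(1-\pi)\nu_1'$ are bounded by $|\nu-\nu'|$. Hence $\nu_1$ and $\nu_1'$ have finite $a$-th moments. They also have the same moments up to order $d+1$, and in particular the same mean and the same variance $\tau^2>0$. Their standardized versions belong to $\VV(a,M)$ for some $M$.

Generate each shock by first drawing a label that selects the component $\nu_0$ with probability $\pi$. Add the labels and the values drawn from that component to $\FF_0$. Absorb these values, and the mean of $\nu_1$ on the other ticks, into $\bJ$. Set $\sigma=0$ on the ticks that select $\nu_0$, and $\sigma=\tau$ on the others. In design (II), also absorb the Gaussian idiosyncratic series into $\bJ$.

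Take $A_{ik}=\lambda_{ik}/n$ in design (I) and $A_k=\sum_i\lambda_{ik}/n$ in design (II). By Chernoff's inequality and a union bound, Assumption \ref{as1} holds with $K_l=K$ and a large fixed $M$, with probability at least $1-CNe^{-c_0K}$. On that event, \eqref{eq42} bounds $H^2$ by
\[
CN\Big(\sum_{d+1<j<a}K^{1-j}+K^{-a/2}\Big).
\]
This tends to zero because $N\asymp K^d$.

Consider (b). In both designs, the series defined in Section \ref{sec5} have the form
\begin{equation}\label{eqA5}
\widetilde Y_k=S_k+\Xi_k+\omega e_k .
\end{equation}
Here $S$ has shock law $\nu$, and $\Xi$ is a centered Gaussian random walk with step variance at most one (zero in design (I)). The $e_k$ are i.i.d.\ centered normal scale mixtures with variance $\E\lambda^{-1}$. The three terms are independent.

Let $m\ge3$ be the first order with $\delta_m\ne0$. On a block of $2K$ ticks, form the pre-averaged return
\[
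V=K^{-3/2}\sum_{k=1}^K(\widetilde Y_{K+k}-\widetilde Y_k)=\sum_{j=2}^{2K}b_j\xi_j+V_0,\qquad b_j=K^{-3/2}\min(j-1,2K+1-j).
\]
The remainder $V_0$ is a centered normal scale mixture with bounded variance, and it is independent of the $\xi_j$. By Jensen's inequality, $\E e^{\ii V_0}\ge e^{-\E V_0^2/2}\ge c_0$.

Let $\varphi$ and $\varphi'$ be the characteristic functions of $\nu$ and $\nu'$. As $t\to0$,
\[
\varphi(t)/\varphi'(t)=1+\delta_m(\ii t)^m/m!+o(|t|^m).
\]
Also, $\max_jb_j\to0$, $\sum_jb_j^m\asymp K^{1-m/2}$, and $\prod_j\varphi'(b_j)\to e^{-1/3}$. Therefore
\[
|\E_\nu e^{\ii V}-\E_{\nu'}e^{\ii V}|\ge c_0K^{1-m/2}.
\]
So the two laws of $V$ have $H^2\ge c_0K^{2-m}$. Disjoint blocks give independent copies of $V$, and their number is of order $N/K$. Hence $1-H^2(\PP_\nu,\PP_{\nu'})\le\exp(-c_0NK^{1-m})\to0$.

Part (c) follows from Theorem \ref{thm4}, whose proof uses only \eqref{eqA5}.\epf

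\subsection{Proof of Theorem \ref{thm3}}

We use the following result of Oosterhoff and van Zwet (1979). Consider two product measures whose factors have densities $f_{ni}$ and $f'_{ni}$. Suppose that
\[
4\sum_i\int\big(\sqrt{f_{ni}}-\sqrt{f_{ni}'}\big)^2\to\tau\in(0,\infty),
\]
and that the same sum, with the integrals restricted to $\{|f_{ni}'-f_{ni}|\ge\varepsilon f_{ni}\}$, tends to zero for every $\varepsilon>0$. Then the log-likelihood ratio converges in law to $N(-\tau/2,\tau)$ under the first measure. By Le Cam's lemmas, the total variation distance and the optimal power then have the limits in Theorem \ref{thm3}, with $\tau$ in place of $\mathcal I$.

Let $K=\lfloor\omega\rfloor$. By \eqref{eq41} and $NK^{-a/2}\to0$, we may replace $\nu$ and $\nu'$ by their surrogates.

\emph{Step 1: two block experiments.} Fix an integer $L\ge1$ and let $\ell=LK=o(n)$. For a more informative experiment, extend each series to a multiple of $\ell$ ticks and reveal $S$ at the multiples of $\ell$. A block is then equivalent to the vector
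\[
\xi_k^*+\omega(Z_k-Z_{k-1}),\qquad 1\le k\le\ell,\quad\text{with } Z_0=Z_\ell=0 .
\]
For a less informative experiment, keep only the $\ell-1$ scaled observed returns inside each complete block.

Each experiment consists of $\{1+o(1)\}N/\ell$ i.i.d.\ blocks of the form
\[
(\zeta_k)_k+\bN,\qquad\bN\sim N(0,w\bI+\omega^2\bOmega).
\]
Here $\bOmega$ is the discrete Laplacian, with Neumann boundary conditions in the first case and Dirichlet conditions in the second. Let $g$ be the $N(0,\bI+\omega^2\bOmega)$ density, and let $(R_{kj})=(\bI+\omega^2\bOmega)^{-1}$.

On $\mathbb Z$, the Green function of $\bI+\omega^2\bOmega$ is $\gamma(j)=\rho^{|j|}/\sqrt{1+4\omega^2}$, where $\rho\in(0,1)$ solves $\rho+\rho^{-1}=2+\omega^{-2}$. Note that $\omega(1-\rho)\to1$. By reflection, $R_{kj}$ equals
\[
\sum_{i\in\mathbb Z}\{\gamma(k-j+2i\ell)+\gamma(k+j-1+2i\ell)\}\quad\text{or}\quad\sum_{i\in\mathbb Z}\{\gamma(k-j+2i\ell)-\gamma(k+j+2i\ell)\},
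\]
respectively. In both cases, with $C$ free of $L$,
\[
|R_{kj}|\le C/K\quad\text{and}\quad|R_{kj}-\gamma(k-j)|\le CK^{-1}(\rho^{k+j}+\rho^{2\ell-k-j}).
\]
Hence $\sum_{k,j}R_{kj}^m=\ell\sum_{j\in\mathbb Z}\gamma(j)^m+O(K^{2-m})$, which gives
\begin{equation}\label{eqA6}
\sum_{k,j}R_{kj}^m=\frac{\ell}{m(2\omega)^{m-1}}\{1+O(1/L)+o(1)\}.
\end{equation}
Also, when $v$ is the $k$-th coordinate vector, the quantity $\theta$ of Lemma \ref{lem1} is at most $R_{kk}/w\le C/K$.

\emph{Step 2: one replacement.} Let $f$ and $f'$ be the two block densities. Let $f_k$ be the density with $\zeta$ in the first $k$ coordinates and $\zeta'$ in the others. Let $r_k$ be the same density with the $k$-th bounded part set to zero. All limits in this step are uniform in $k$.

By Lemma \ref{lem1}, replacing one bounded part by an $N(0,1-w)$ variable costs $CK^{-3/2}$ in $H$. Setting it to zero costs $C/K$. Therefore
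\begin{equation}\label{eqA7}
\|f_k-g\|_1\to0\quad\text{and}\quad\|r_k-g\|_1\to0 .
\end{equation}
Apply \eqref{eqA2} and \eqref{eqA3} conditionally on the other bounded parts, and then average. This gives $f_k\wedge f_{k-1}\ge r_k/2$ and
\[
f_k-f_{k-1}=\frac{\delta_m}{m!}(-\partial_k)^mr_k+\varrho_k,\qquad\int\frac{\varrho_k^2}{r_k}\le C(\delta_m^2K^{-m-1}+K^{-s-1}).
\]
Here we used \eqref{eq32} and the joint convexity of $(x,y)\mapsto x^2/y$. The last bound is $o(\delta_m^2K^{-m})$, because $NK^{-s}\to0$ and $N\delta_m^2K^{1-m}\asymp1$.

Define
\[
\psi_k=K^{m/2}(-\partial_k)^mr_k/r_k\quad\text{and}\quad\chi_k=K^{m/2}(-\partial_k)^mg/g .
\]
Both $r_k$ and $g$ are location mixtures of the law of $\bN$. For such a mixture, the $j$-th derivative divided by the density is, up to sign, a conditional expectation of $\theta^{j/2}\mathrm{He}_j(W)$. Thus
\begin{equation}\label{eqA8}
\int\psi_k^4r_k+\int\chi_k^4g\le C\quad\text{and}\quad\|\partial_k^{m+1}(r_k-g)\|_1\le CK^{-(m+1)/2}.
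\end{equation}
Comparing a derivative with a finite difference gives, for every $h>0$,
\[
\|\partial_k^mu\|_1\le(2/h)^m\|u\|_1+mh\|\partial_k^{m+1}u\|_1 .
\]
Take $u=r_k-g$ and $h=\varepsilon\sqrt K$. Let $n\to\infty$ and then $\varepsilon\to0$. We obtain $\|\psi_kr_k-\chi_kg\|_1\to0$.

Let $h_k=2\psi_kr_k/(\sqrt{f_k}+\sqrt{f_{k-1}})$. By the last limit and \eqref{eqA7}, $h_k/\sqrt g-\chi_k$ is uniformly $o(1)$ outside a set whose probability under $g$, and hence under $r_k$, tends to zero. On that set, use $|h_k|\le\sqrt2|\psi_k|\sqrt{r_k}$, \eqref{eqA8}, and the Cauchy--Schwarz inequality. It follows that $\|h_k-\chi_k\sqrt g\|_2\to0$. Therefore, in $L^2$,
\[
\sqrt{f_k}-\sqrt{f_{k-1}}=\frac{\delta_mK^{-m/2}}{2\,m!}\{\chi_k\sqrt g+o(1)\}.
\]

\emph{Step 3: the limit.} Summing over $k$ gives, in $L^2$,
\begin{equation}\label{eqA9}
\sqrt f-\sqrt{f'}=\tfrac12\delta_mK^{1-m/2}\{\chi\sqrt g+o(1)\},\qquad\chi=\frac1{m!\,K}\sum_k\chi_k .
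\end{equation}
For fixed $L$, the function $\chi$ is bounded in $L^4(g)$. The covariance formula for Hermite polynomials gives $\int\chi_k\chi_jg=m!K^mR_{kj}^m$. By \eqref{eqA6} and \eqref{eq43},
\[
\frac{4N}{\ell}\int\big(\sqrt f-\sqrt{f'}\big)^2=\frac{N\delta_m^2}{m!\,\ell}\sum_{k,j}R_{kj}^m+o(1)=\mathcal I\{1+O(1/L)\}+o(1).
\]
By \eqref{eqA7}, the set $\{|f'-f|\ge\varepsilon f\}$ has vanishing probability under $g$. By \eqref{eqA9} and the $L^4$ bound, its contribution to the last display vanishes.

For large $L$, the quoted result therefore applies along subsequences to both block experiments, with $\tau=\mathcal I\{1+O(1/L)\}$. The total variation distance and the optimal power for the actual data lie between those of the two block experiments. Letting $L\to\infty$ finishes the proof.\epf

\subsection{Proof of Proposition \ref{prop2}}

The squared spectral norm of $\bB_0$ is at most $M^3p$. Hence $\bB^\top\bLambda_k\bB\preceq2\lambda\,\mathrm{diag}(M^3p\,\bI_r,\bI_p)$. After enlarging $M$, Assumption \ref{as1} holds with $K_l=\lfloor\sqrt{n/(\lambda p)}\rfloor$ for $l\le r$ and $K_l=\lfloor\sqrt{n/\lambda}\rfloor$ for $l>r$. Then \eqref{eq41} gives \eqref{eq51}.

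For \eqref{eq52}, apply \eqref{eq42} with normal $\bnu'$, $a_l=6$, and $\Delta_{l3}=0$. This gives
\[
H^2\le Cn\sum_lK_l^{-3}\le C(\lambda p)^{3/2}n^{-1/2}.
\]
Since $\bGamma$ is $\FF_0$-measurable, the claim follows from $\TV\le\sqrt2H$ by averaging over $\FF_0$.\epf

\subsection{Proof of Theorem \ref{thm4}}

We use \eqref{eqA5} and write $a=a(\nu)$. By Markov's inequality, the conditional variance of $e_k$ is at most $2\E\lambda^{-1}$ with probability at least $1/2$. Hence $\Pr(\pm e_k>t)\le1/2-c_0(t\wedge1)$ for $t>0$. By Hoeffding's inequality, the median $\bar e$ of $K$ such variables satisfies
\[
\Pr(\omega|\bar e|>u)\le2\exp\{-c_0\min(K,u^2/K)\}.
\]
Fix $\varepsilon>0$ and suppose that $u\ge c_0\sqrt KN^{\varepsilon}$. In a given block, consider the event that both scaled noise medians and all partial sums of the steps of $\Xi$ are at most $u/16$ in absolute value. Its complement has probability smaller than any power of $N^{-1}$. We call this event regular. Recall that the median is monotone and translation equivariant.

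For the upper bound, let $\kappa=1/(a\wedge2d)$, $u=N^{\kappa+\varepsilon}$, and $u_1=N^{\kappa+\varepsilon/2}$. With probability tending to one, no shock exceeds $u_1$ in absolute value. A shock truncated at $u_1$ has mean at most $1/u_1$ in absolute value, and $K/u_1=o(u)$. By Bernstein's inequality, a partial sum of truncated shocks within a block exceeds $u$ in absolute value with probability at most
\[
2\exp\{-c_0u^2/(K+uu_1)\}\le2\exp(-c_0N^{\varepsilon/2}).
\]
A union bound gives $\max_b|D_b|\le3N^{\kappa+\varepsilon}$ with probability tending to one. Since $\log\sqrt K/\log N\to1/(2d)$, this proves the theorem when $a\ge2d$.

For the lower bound, let $a<2d$ and $u=N^{1/a-\varepsilon}$, with $\varepsilon$ so small that $u\ge\sqrt KN^\varepsilon$ for large $n$. For $k$ in the middle third of a block, let $E_k$ be the event that $|\xi_k|>u$ and that all partial sums of the other shocks in the block are at most $u/16$ in absolute value. These events are disjoint. By Kolmogorov's inequality,
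\[
\Pr(E_k)\ge\Pr(|\xi|>u)(1-CK/u^2).
\]
The regular event is independent of $E_k$, and on their intersection $|D_b|\ge u-6u/16>u/2$. Thus, for large $n$,
\[
\Pr(|D_b|>u/2)\ge K\Pr(|\xi|>u)/2 .
\]
The $D_b$ are independent, their number is of order $N/K$, and $N\Pr(|\xi|>u)\to\infty$. Hence $\max_b|D_b|>N^{1/a-\varepsilon}/2$ with probability tending to one. Since $\varepsilon$ is arbitrary, the theorem follows.\epf

\end{document}
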